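# Which Overlapping Hierarchies Can Be Reconciled at Scale?

Claude

*Autonomous unpublished manuscript*

## Abstract

Forecasts stored in several tables are reconciled by finding the closest non-negative forecasts, in diagonally weighted least squares, for which every two tables agree on their shared dimensions. We classify this problem for every fixed schema, allowing each table an arbitrary set of rows. The classification turns on one pattern, which we call a *junction*. Without a junction, $N$ forecasts can be reconciled to accuracy $\epsilon$ in time $N^{1+o(1)}$, up to factors polylogarithmic in $1/\epsilon$ and in the range of the data. With a junction, the problem is as hard as general bounded linear programming, under a nearly-linear time reduction. The hard instances use sparse tables and either of the weightings $1/\hat y$ and $1/\hat y^2$. The same pattern decides whether revising one forecast has a polynomial or an exponential effect on the result, in the worst case over the weights.

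## 1 Introduction

A large organization forecasts the same demand several times, for instance by item and week, by product group and day, and by region and month. Wang, Johnson, Klee and Malloy [21] reconcile such forecasts directly from the tables that hold them. Each pair of tables is grouped by its shared columns, and the two group totals are required to match. Writing these constraints as $\mathbf{Ay}=\mathbf 0$, the reconciled forecast $\mathbf y^*$ solves

$$
\min_{\mathbf y}\ \sum_{r=1}^N w_r(y_r-\hat y_r)^2\qquad\text{s.t.}\quad \mathbf{Ay}=\mathbf 0,\quad \mathbf y\ge \mathbf 0. \tag{1}
$$

They solve an instance with over four billion rows, although its hierarchies overlap. At that size only a running time close to linear is usable. Is such a running time available for every collection of tables, or was theirs special?

We answer this question for every *schema*, meaning the list of the tables' column sets. A junction is a tightly connected group of tables that meets the remaining tables along at least three incomparable sets of columns. We show that a schema without a junction can be taken apart, one ring of tables at a time, and that each ring is a network flow problem. A schema with a junction can encode any bounded linear program. There is no third case.

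Our contributions are as follows. Throughout, the schema is fixed and the rows, forecasts and weights are the input.

1. A schema has no junction if and only if it can be reduced to one table by contracting rings (Theorem 2.1). This can be tested in polynomial time.
2. Without a junction, Eq. (1) can be solved to high accuracy in almost-linear time (Theorem 2.2). This includes schemas that are not themselves flow problems.
3. With a junction, Eq. (1) on sparse tables is as hard as general bounded linear programming (Theorem 4.1).
4. The worst-case amplification of a forecast revision, over all positive weights, is polynomial in $N$ without a junction and exponential with one (Theorem 4.2). This separation is unconditional.

Section 2 gives the definitions and the algorithm, and Section 3 classifies some familiar schemas. Section 4 treats schemas with junctions, and Section 5 reviews earlier work. Proofs are in the appendices.

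## 2 Formulation and Algorithms

A schema is a list $X_1,\dots,X_k$ of finite sets of columns. In an *instance*, table $i$ is a finite set of rows, each assigning labels to the columns $X_i$. It need not contain every combination of labels. There are $N$ rows in all, and row $r$ has a forecast $\hat y_r$ and a weight $w_r>0$.

The *key* of tables $i\ne j$ is $X_i\cap X_j$. A vector $\mathbf y$ is *coherent* if, for every pair of tables and every labeling of their key, the rows with that labeling have the same sum in both tables. Empty sums are zero, and an empty key equates the grand totals. Thus all tables of a coherent vector have the same total.

For running times, we assume that labels have $O(\log N)$ bits, that $|\hat y_r|\le\Gamma$ and $1/\Gamma\le w_r\le\Gamma$ for an integer $\Gamma\ge2$, and that these numbers have $O(\log\Gamma)$ bits. Constants may depend on the schema.

### 2.1 Junctions

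Let $U$ be a non-empty set of tables. Its *boundary keys* are the keys $X_i\cap X_j$ with $i\in U$ and $j\notin U$. Join two tables of $U$ when their key is contained in no boundary key of $U$. If this connects $U$, we call $U$ a *cluster*. In particular, every single table is a cluster.

A **junction** is a cluster with at least three distinct inclusion-maximal boundary keys.

### 2.2 Rings and Contraction

A set of at least two tables is a *ring* if it has a cyclic order in which, for every set $Y$ of columns, the tables containing $Y$ are consecutive.

In a ring, agreement between neighbors implies coherence. Indeed, tables $i$ and $j$ are joined by a run of neighbors whose keys all contain $X_i\cap X_j$. Make one node for each position $i$ in the cyclic order and each occurring labeling of $X_i\cap X_{i+1}$. Regard a row of table $i$ as an arc from its node at position $i-1$ to its node at position $i$. The coherent vectors of the ring are then exactly the circulations of this network.

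A set $M$ of tables is a *module* if every column occurring both inside and outside $M$ occurs in every table of $M$. Let $Z$ be the set of these columns. When a module is a ring, we may *contract* it, replacing it by one table with columns $Z$. A schema is *ring-reducible* if contractions reduce it to a single table.

**Theorem 2.1.** *A schema has no junction if and only if it is ring-reducible.*

Contraction also acts on instances. The network of $M$ splits into disjoint *blocks*, one for each occurring labeling $z$ of $Z$. For a circulation $\mathbf y^z$ in a block, let $T(\mathbf y^z)$ be its sum over any one table of $M$. If $i\in M$ and $j\notin M$, then $X_i\cap X_j=Z\cap X_j$. Hence $\mathbf y$ is coherent exactly when

- each $\mathbf y^z$ is a circulation, and
- the values $T(\mathbf y^z)$ on the new table, together with the values outside $M$, are coherent for the contracted schema.

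If row $r$ has loss $f_r$, the new row $z$ therefore inherits the loss

$$
\phi_z(t)=\min\Big\{\sum_r f_r(y_r):\ \mathbf y\ge\mathbf 0\text{ a circulation in block }z,\ T(\mathbf y)=t\Big\}. \tag{2}
$$

A block with no directed cycle is forced to zero and is dropped. For every other block, $\phi_z$ is finite on $[0,\infty)$.

### 2.3 Nested Flows

> **Algorithm 1: Nested flows for Eq. (1)**
>
> 1. Contract rings until the remaining tables form one ring.
> 2. Minimize the total loss over the non-negative circulations of that ring (Lemma B.1).
> 3. Whenever a value $\phi_z(t)$ is needed, compute it recursively by bisecting on the multiplier of $T(\mathbf y)=t$ (Lemma B.2).
> 4. Expand the contracted rows and return the result.

**Theorem 2.2.** *Fix a schema with $k$ tables and no junction. For any instance and any $\epsilon\in(0,1)$, Algorithm 1 returns an exactly coherent $\mathbf y\ge\mathbf 0$ with $\|\mathbf y-\mathbf y^*\|_\infty\le\epsilon$, in deterministic time $N^{1+o(1)}\log^{O(k)}(N\Gamma/\epsilon)$.*

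The bound relies on the minimum-cost flow algorithm of [6]. It is asymptotic, and we do not claim a practical speedup.

## 3 Examples

### 3.1 Schemas with a Bottom Table

Classical hierarchical and grouped time series have a bottom table that contains every column.

**Corollary 3.1.** *A schema with a bottom table has a junction if and only if three of its column sets are pairwise incomparable.*

*Proof.* Suppose $X_a,X_b,X_c$ are incomparable, and let $U$ consist of the tables contained in none of them. The bottom table lies in $U$ and is joined to every other member. The maximal boundary keys are $X_a,X_b,X_c$, so $U$ is a junction.

Otherwise Dilworth's theorem splits the other tables into two chains. Placing one chain on each side of the bottom table, in decreasing order, gives a ring. ∎

For example, take all combinations of $a$ nested time levels and $b$ nested product levels. This cross-temporal schema has no junction exactly when $\min(a,b)\le2$.

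### 3.2 Other Schemas

The four aggregations listed in [21, Section 3.1] link five tables in a path: monthly family, monthly sort type, daily sort type, daily group, weekly item. Closing the path with the empty key, the construction of Section 2.2 turns these constraints into a circulation problem.

One more table can destroy this structure. Consider

$$
\{\text{week, group, item}\},\quad \{\text{day, week, month, group}\},\quad \{\text{day, week, month, sort}\}.
$$

These tables form a ring. After $\{\text{month, group}\}$ is added, the second table is a junction.

Table 1 gives further examples, with one letter per column.

| Schema | Junction | Note |
|---|---|---|
| $ab,\ bc,\ ca$ | none | Cyclic, and a ring |
| $ab,\ bc,\ ca,\ \emptyset$ | none | Needs two contractions |
| $abc,\ a,\ b,\ c$ | $\{abc\}$ | Acyclic in the database sense |
| $abd,\ acd,\ a,\ b,\ c$ | $\{abd,acd\}$ | No single table is a junction |

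*Table 1: Four small schemas.*

The second schema is not a flow problem. If the network of its first three tables is one cycle of length $3n$, every coherent vector is a multiple of $(1,\dots,1,n)$. For $n\ge2$, no totally unimodular matrix has this kernel.

## 4 Discussion and Extensions

### 4.1 How hard is a schema with a junction?

We use linear programming in the following form.

> **(LP)** We are given $\delta\in(0,1)$ and an integer system $\mathbf{Bx}=\mathbf b$ with $s$ non-zero entries, each of magnitude at most $\Gamma$. The system has a solution in $[-1,1]^n$. Find $\mathbf x\in[-1,1]^n$ with $\|\mathbf{Bx}-\mathbf b\|_\infty\le\delta$.

Approximate linear programming with bounded solutions reduces to (LP) by adding slacks, rescaling, and bisecting on the objective value (compare [13]).

**Theorem 4.1.** *Fix a schema with a junction, and fix $p\in\{1,2\}$. In time $s\,\mathrm{polylog}(s\Gamma/\delta)$, any instance of (LP) can be turned into an instance of Eq. (1) on this schema with*

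- *$N=O(s\log\Gamma)$ rows,*
- *positive integer forecasts of size at most $\mathrm{poly}(s\Gamma/\delta)$, and*
- *weights $w_r=1/\hat y_r^{\,p}$.*

*For some $\epsilon=1/\mathrm{poly}(s\Gamma/\delta)$, any vector within $\epsilon$ of $\mathbf y^*$ yields a solution of (LP) within the same time bound.*

Thus a running time of $N^c\,\mathrm{polylog}(N\Gamma/\epsilon)$ for any one schema with a junction would give the same exponent $c\ge1$ for (LP). The two weightings are the share-based and percentage-error weightings of [21].

The proof uses $\mathbf y\ge\mathbf 0$ only to keep $\mathbf x$ in the box. So even the unconstrained least squares solution yields an approximate solution of $\mathbf{Bx}=\mathbf b$.

The hard instances have sparse tables and forecasts that are far from coherent. We make no claim about tables that must contain every combination of labels, or about nearly coherent forecasts.

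### 4.2 How far can one revision propagate?

Suppose that one forecast is revised by $\Delta\neq0$ while the weights stay fixed, so that $\mathbf y^*$ becomes $\mathbf y'$. We call $\|\mathbf y'-\mathbf y^*\|_\infty/|\Delta|$ the *amplification*.

**Theorem 4.2.** *Fix a schema with $k$ tables.*

1. *If it has no junction, the amplification is at most $2N^{k-1}$ for all instances, positive weights and revisions.*
2. *If it has a junction, then for infinitely many $N$ some instance, positive weights and revision have amplification $2^{\Omega(N)}$.*

The weights in part 2 span an exponentially large range.

## 5 Related Work

Our formulation is that of [21]. See [1] for a survey of reconciliation, [22] for the non-negative problem, and [12] for the cross-temporal problem. Sharma et al. [19] reconcile path flows in a given network and study how complexity depends on the loss. Cui, Li and Miao [10] extend Tardos's theorem to separable convex quadratic programs, which gives a strongly polynomial algorithm for Eq. (1) on every schema. We ask the finer question of when the time can be almost linear.

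Instances of both sides of our classification are known. Two hierarchies over a common bottom level have a network structure; see Budish et al. [7]. Cox [9] and Bernstein and O'Neill [4] classify integrality and unimodularity for the margins of one complete table. On the hard side, De Loera and Onn [11] show that three-way tables with prescribed line sums encode all linear programs. Efficient reductions from linear programming are known for local marginal polytopes [17] and two-commodity flow [13]. Lemma C.1 is a sparse version of the result of [11]. Its idea of representing variables by glued triangulated surfaces comes from [14].

The closest classification over all schemas that we know is due to Atserias and Kolaitis [3]. It concerns the existence of a joint integer table, and its dividing line is acyclicity. Table 1 shows that acyclicity is neither necessary nor sufficient here. To our knowledge, the junction criterion and the resulting dichotomies are new.

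The decomposition into modules is in the spirit of consecutive-ones theory [5, 20]. The algorithm combines almost-linear time flows [6, 8] with piecewise-linear approximation [16] and iterative refinement [2]. Theorem 4.2(1) uses a standard proximity argument based on circuit imbalances [15, 16].

# Appendix

## A Schemas without junctions

### A.1 Notation and definitions

- A *system* on a finite set $V$ is a family of subsets that is closed under intersection and contains $\emptyset$, $V$ and all singletons. Its members are called *closed*.
- A set $H$ *crosses* $U$ if it meets both $U$ and $V\setminus U$. It *overlaps* $U$ if it crosses $U$ and does not contain $U$.
- A non-empty set $U$ is *linked* if any two of its points are joined by a chain of closed subsets of $U$, each meeting the next. Every set splits into linked components.
- An *exit* of $U$ is a minimal closed set crossing $U$.
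- A system is *thin* if every linked set has at most two exits. It is *prime* if every $U$ with $2\le|U|<|V|$ is overlapped by a closed set.

Every closed set crossing $U$ contains an exit. This gives a test that we use repeatedly:

> $(\ast)$ In a thin system, among any three closed sets crossing a linked set $U$, some two have an intersection that crosses $U$.

The system of a schema has $V=\{1,\dots,k\}$. Its closed sets are $\emptyset$, the singletons, and the sets $S_Y=\{i:Y\subseteq X_i\}$ for all sets $Y$ of columns. The modules are exactly the sets that no closed set overlaps.

**Lemma A.1.** *A schema has no junction if and only if its system is thin.*

*Proof.* The smallest closed set containing $i\ne j$ is $[i,j]=S_{X_i\cap X_j}$. We have $[i,j]\subseteq[i',j']$ exactly when $X_i\cap X_j\supseteq X_{i'}\cap X_{j'}$. So the exits of $U$ correspond bijectively to its maximal boundary keys.

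For $i,j\in U$, their key lies in no boundary key exactly when no outside table contains it, that is, when $[i,j]\subseteq U$. So the clusters are the linked sets. ∎

### A.2 Prime systems

**Proposition A.2.** *A thin prime system has a cyclic order in which every closed set is consecutive.*

*Proof.* Adding closed sets preserves primality and strengthens the conclusion. We may therefore assume that the system $\mathcal C$ is maximal among thin systems on $V$. Let $G$ be the graph whose edges are the closed pairs. Thinness at singletons shows that $G$ has maximum degree at most two.

It suffices to show that every non-empty closed set other than $V$ induces a connected subgraph. In that case no closed set overlaps a component of $G$. By primality $G$ is then edgeless, a path or a cycle, and the order follows.

Suppose instead that $S\ne V$ is a minimal disconnected closed set, and let $Q_1,\dots,Q_m$ be the components of $G[S]$. Every closed proper subset of $S$ is connected. In particular, if a closed set $H$ overlaps $S$, its *trace* $H\cap S$ is a connected subset of one $Q_j$. We then say that $H$ is *attached* to $Q_j$.

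**Step 1: ordering $S$.** The set $Q_j$ is linked, and $S$ is one of its exits. The closed sets crossing $Q_j$ are those that contain $S$ and those attached to $Q_j$. By thinness, if any set is attached to $Q_j$, there is a least such set $E_j$. Each $E_j$ is an exit of $S$, so at most two components have attached sets.

Suppose $|Q_j|\ge2$. By primality some closed set overlaps $Q_j$, and it must be attached to $Q_j$. Hence $P=E_j\cap S$ is a closed, connected, proper subset of $Q_j$. It is crossed by $E_j$ and by each edge of $G[Q_j]$ leaving $P$. No two of these have an intersection crossing $P$, so by $(\ast)$ only one such edge exists. Thus $Q_j$ is a path and $P$ contains one of its ends. The trace of every set attached to $Q_j$ is a subpath containing that end.

Now concatenate the paths into an order $s_1,\dots,s_n$ of $S$. Put the components with attached sets first or last, with the distinguished ends outermost, and renumber the components in this order. Every closed set overlapping $S$ is then of one of two kinds:

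- a *left set*, whose trace is a prefix contained in $Q_1$;
- a *right set*, whose trace is a suffix contained in $Q_m$.

**Step 2: enlarging the system.** Call the pairs $\{s_a,s_{a+1}\}$ *links*, and add them all to $\mathcal C$. Since $m\ge2$, this gives a strictly larger system $\mathcal C'$. Every member of $\mathcal C'$ meets $S$ in an interval. We show that $\mathcal C'$ is thin, which contradicts maximality.

Let $U$ be linked in $\mathcal C'$. If $U$ contains $S$ or is disjoint from it, then $U$ is linked in $\mathcal C$ and no link crosses it. So it has at most two exits. Assume from now on that $\emptyset\ne U\cap S\ne S$.

Call a closed set *extra for $U$* if it crosses $U$ but contains no link crossing $U$. Its trace is an interval, so the trace lies inside $U$ or is disjoint from $U$. An extra set is therefore a left set, a right set, or a member of $\mathcal C$ disjoint from $S$. The exits of $U$ are the crossing links and the minimal extra sets.

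If $U\subseteq S$, then $U$ is an interval. Otherwise each maximal interval of $U\cap S$ meets a left or right set contained in $U$, so it contains $s_1$ or $s_n$. Up to reversal of the order, there are three cases.

*Case 1: $U$ is an interval of $S$ avoiding $s_1$ and $s_n$.* Two links cross $U$. An extra set would have its trace inside $U$, and that trace would contain $s_1$ or $s_n$. So there is no extra set.

*Case 2: $U\cap S$ is a prefix.* One link crosses $U$. We claim that there is at most one minimal extra set.

Put $U'=(U\setminus S)\cup Q_1$. From a point of $U\setminus S$, follow a chain of closed subsets of $U$ until it first meets $S$. It does so in a left set, which lies in $U'$ and meets $Q_1$. Hence $U'$ is linked in $\mathcal C$.

Every extra set $H$ satisfies $H\cap U=H\cap U'$. Indeed, if $H$ is a left set, its trace lies in both $U$ and $Q_1$. If it is a right set, its trace is disjoint from both.

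Suppose $H_1,H_2$ are distinct minimal extra sets. Then $H_1$, $H_2$ and $S$ all cross $U'$. The set $H_1\cap H_2$ does not cross $U$, so it does not cross $U'$. Neither do the traces $H_1\cap S$ and $H_2\cap S$. This contradicts $(\ast)$ for $\mathcal C$.

*Case 3: $U\cap S$ is a non-empty prefix $P$ together with a non-empty suffix $R$.* Two links cross $U$. Suppose that $H$ is extra.

Let $U_P$ be the linked component of $U\setminus R$ containing $P$, and define $U_R$ symmetrically. No closed subset of $U$ meets both $P$ and $R$. Following chains until they first meet $S$ therefore shows that $U=U_P\cup U_R$. The trace of $H$ is empty, inside $P$, or inside $R$. By symmetry we may assume that $H$ meets $U_P$ and misses $R$.

Since $U$ is linked, some closed $H'\subseteq U$ crosses $U_P$. The only link crossing $U_P$ also crosses $U$, so neither $H$ nor $H'$ contains it. Both sets are thus extra for $U_P$. By Case 2 they contain the same minimal extra set, so $H\cap H'$ crosses $U_P$. But $H\cap H'$ is a closed subset of $U\setminus R$, and cannot cross one of its linked components. So no extra set exists.

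In all cases $U$ has at most two exits. ∎

### A.3 Finding the contractions

**Corollary A.3.** *A schema without a junction is ring-reducible.*

*Proof.* Let $k\ge2$, and let $M$ be minimal among modules with at least two tables. The closed subsets of $M$, together with $M$, form a system on $M$ that contains every set $S_Y\cap M$.

This system is prime. A proper subset of $M$ with at least two elements is overlapped by a closed set, and that closed set lies in $M$ because $M$ is a module. The system is also thin, since three exits of a linked subset would all differ from $M$ and would be exits in the original system. By Proposition A.2, $M$ is a ring.

Contract $M$ to a table $z$. Taking preimages identifies the new closed sets of size at least two with the old ones of size at least two that are not contained in $M$. Every new linked set other than $\{z\}$ thus has a linked preimage, with the same number of exits.

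The exits of $\{z\}$ correspond to those of $M$. If $M$ is closed, it is linked and has at most two exits. If not, its only exit is the smallest closed set containing it. So the new system is thin, and we conclude by induction on $k$. ∎

This proves one direction of Theorem 2.1. The converse is proved at the end of Appendix D.

The proof also gives a polynomial-time test. The smallest module containing a given pair of tables is found by repeatedly absorbing an overlapping set $S_{\{c\}}$. A smallest result over all pairs is a minimal module $M$. It is a ring exactly when the sets $[i,j]\cap M$ for $i,j\in M$ can be made cyclically consecutive, which is tested as in [5]. Repeating this step reduces the schema to one table precisely when there is no junction.

## B Analysis of the nested flow algorithm

Call a loss *$\Lambda$-admissible*, for $\Lambda\ge1$, if it is convex and $\Lambda$-Lipschitz on $[0,\infty)$ and vanishes at $0$. Write $f(\mathbf y)=\sum_rf_r(y_r)$.

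We use [6, Theorem 1.1]. On a graph with $m$ arcs, with integer demands and capacities at most $C_1$ and integer costs at most $C_2$ in magnitude, an exact minimum-cost flow can be computed deterministically in time $m^{1+o(1)}\log C_1\log C_2$. As usual, the flow may be taken integral.

**Lemma B.1.** *Consider a network with $n$ arcs and $\Lambda$-admissible losses. Let $R$ be a positive integer, let $\eta\in(0,1)$, and put $\ell=\log(2n\Lambda R/\eta)$. One can minimize $f$ over the circulations in $[0,R]^n$ to within $\eta$ in time $n^{1+o(1)}\ell^{O(1)}$, plus $O(\ell^2)$ evaluations of each loss to accuracy $2^{-O(\ell)}$.*

*Proof.* Halve $R$ repeatedly to obtain a grid step $\gamma\le\eta/(4n\Lambda)$. Linear interpolation on this grid increases each loss by at most $\Lambda\gamma$. By integrality of flows, the interpolated problem has an optimum on the grid. So the best grid circulation $\mathbf y^\circ$ is within $\eta/4$ of optimal.

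Given a grid circulation $\mathbf y$, let $g_r$ be the piecewise-linear interpolant of $h\mapsto f_r(y_r+h)-f_r(y_r)$. Its breakpoints are those $h\in\{0,\pm\gamma,\pm2\gamma,\pm4\gamma,\dots\}$ with $y_r+h\in[0,R]$. It is convex, has $O(\ell)$ pieces, and lies above the function it interpolates.

Put $\mathbf h=\mathbf y^\circ-\mathbf y$. If $h_r\ne0$, some breakpoint $b$ lies between $h_r/2$ and $h_r$. Convexity gives

$$
g_r(h_r/2)\le\frac{h_r}{2b}\,g_r(b)\le\tfrac12\big(f_r(y_r^\circ)-f_r(y_r)\big).
$$

Hence adding to $\mathbf y$ a circulation that minimizes $\sum_rg_r$ at least halves the gap $D=f(\mathbf y)-f(\mathbf y^\circ)$.

This minimization is a minimum-cost flow problem with one arc per piece, whose capacities are multiples of $\gamma$. Approximate each slope to within $\eta/(16nR)$ by a multiple of that number. The total capacity is at most $nR$, so the cost of any flow changes by at most $\eta/16$. One call to [6] therefore gives a grid circulation with gap at most $D/2+\eta/8$. Starting from $\mathbf 0$, the gap is below $\eta/2$ after $O(\ell)$ rounds. ∎

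**Lemma B.2.** *Suppose a block has $n$ arcs, a directed cycle and $\Lambda$-admissible losses. Then its loss $\phi$ from Eq. (2) is $k\Lambda$-admissible. Given $t\ge0$ and $\eta\in(0,1)$, put $R=\lceil t\rceil+1$. With $O(\log(k\Lambda R/\eta))$ applications of Lemma B.1, one can find a circulation $\mathbf y\ge\mathbf 0$ with $T(\mathbf y)=t$ and $f(\mathbf y)\le\phi(t)+\eta$.*

*Proof.* A non-negative circulation satisfies $y_r\le T(\mathbf y)$ and $\|\mathbf y\|_1\le kT(\mathbf y)$. So $\phi(0)=0$ and $|\phi(t)|\le k\Lambda t$. Rescaling an optimal circulation shows that $\phi$ is $k\Lambda$-Lipschitz, and averaging two optimal circulations shows that it is convex.

Call a pair $(\mu,\mathbf y)$, with $\mathbf y$ a non-negative circulation, *good* if

$$
f(\mathbf y)+\mu\,(T(\mathbf y)-t)\le\phi(t)+\eta/2 .
$$

The optimum in Eq. (2) lies in $[0,R]^n$. So for any $\mu$, Lemma B.1 applied to $f+\mu T$ gives a good pair.

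Two good pairs are available at the start. One is $(\mu^-,\mathbf y^-)=(k\Lambda,\mathbf 0)$. The other has $\mu^+=-2k\Lambda R$, with $\mathbf y^+$ the multiple of a directed cycle that has total $R$. Bisect on $\mu$, keeping good pairs with $T(\mathbf y^-)\le t<T(\mathbf y^+)$, until $|\mu^--\mu^+|\le\eta/(2R)$.

Choose $\alpha\in[0,1]$ so that $\mathbf y=\alpha\mathbf y^-+(1-\alpha)\mathbf y^+$ has total $t$. Averaging the two inequalities gives

$$
f(\mathbf y)\le\phi(t)+\eta/2+(\mu^--\mu^+)\,\alpha\,(t-T(\mathbf y^-))\le\phi(t)+\eta. \qquad∎
$$

**Proof of Theorem 2.2.** The case $k=1$ is trivial. Since $\mathbf 0$ is feasible, $|y_r^*-\hat y_r|\le\sqrt N\,\Gamma^2$. Hence $y_r^*+1\le R_0:=3N\Gamma^2$.

Let $f_r(t)=w_r((t-\hat y_r)^2-\hat y_r^2)$ on $[0,R_0]$, continued by its tangent beyond $R_0$. These losses are $8N\Gamma^3$-admissible, and $\mathbf y^*$ still minimizes $f$. A feasible point at $\ell_\infty$-distance $\epsilon$ from $\mathbf y^*$ has loss at least $f(\mathbf y^*)+\epsilon^2/\Gamma$. By convexity, it suffices to find a feasible point with loss within $\epsilon^2/\Gamma$ of the minimum.

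Use the contractions of Corollary A.3, except the last. By Section 2.2 each one preserves the minimum. Apply Lemma B.1 to the remaining ring with $R=NR_0$, which exceeds the total of $\mathbf y^*$. Evaluate contracted losses recursively by Lemma B.2.

Then undo the contractions, using Lemma B.2 to expand each contracted row at its final value. Totals are matched exactly, so the output is coherent and non-negative. The losses in optimality add up over at most $kN$ solves, so accuracy $\epsilon^2/(kN\Gamma)$ suffices in each.

Let $\ell=\log(N\Gamma/\epsilon)$. The recursion has depth less than $k$, and each level multiplies the number of bits needed by a constant. So all numbers have $O(\ell)$ bits. If $\tau_r$ is the time to evaluate row $r$, and block $z$ has $n_z$ arcs, then

$$
\tau_z\le\ell^{O(1)}\Big(n_z^{1+o(1)}+\sum_{r\in\text{block }z}\tau_r\Big).
$$

The blocks of a contraction are disjoint. Summing over blocks and levels gives $N^{1+o(1)}\ell^{O(k)}$. ∎

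## C Encoding linear equations at a junction

Fix a junction $J$ with maximal boundary keys $Z_1,\dots,Z_q$, where $q\ge3$. For a finite set $\Omega\subset\mathbb N^q$ of *cells*, a *line in direction $j$* is a maximal set of cells that agree in all coordinates other than $j$.

### C.1 From equations to line sums

**Lemma C.1.** *Consider homogeneous equations, each a signed sum of variables with repetitions allowed, having $\sigma$ terms in total. In linear time one can build $\Omega\subset\mathbb N^q$ with $|\Omega|=\Theta(\sigma)$, and give each cell a variable $v(\omega)$ and a sign $\chi(\omega)=\pm1$. Every variable has cells of both signs, and the following hold.*

*(a) If $\mathbf u$ solves the equations, then $d_\omega=\chi(\omega)u_{v(\omega)}$ has all line sums zero.*

*(b) Suppose all line sums of $\mathbf d\in\mathbb R^\Omega$ have magnitude at most $\eta$. Then $\chi(\omega)d_\omega$ varies by at most $|\Omega|\eta$ over the cells of each variable. Taking $u_v$ to be any one of these values satisfies every equation to within $O(\sigma^2\eta)$.*

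*Proof.* First let $q=3$. For a variable that occurs $t$ times, triangulate the torus $\mathbb Z_6\times\mathbb Z_{6t}$. At each point $x$, place the positive triangle $\{x,x+(1,0),x+(1,1)\}$ and the negative triangle $\{x,x+(0,1),x+(1,1)\}$. Each edge lies in one triangle of each sign. Color the vertex $(a,b)$ by $a+b \bmod 3$, so that every triangle has all three colors.

For the $a$th occurrence of the variable, *mark* the triangle at $(0,6a)$ whose sign is opposite to the sign of that occurrence. No vertex lies in or next to two marked triangles. The unmarked triangles of a torus remain connected across edges, because the three neighbors of a marked triangle are joined around its vertices.

For each equation, identify the marked triangles of its terms, color by color. Let $\Omega$ be the set of unmarked triangles, each written as its triple of vertices in color order. By the spacing of the marks, the only edges that become identified are those of marked triangles. A line consists of the cells containing a given edge, so it is of one of two kinds:

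- two cells of the same variable with opposite signs;
- one cell for each term of an equation, with the variable and sign of that term.

This gives (a). For (b), walk along lines of the first kind to compare two cells of one variable. Then use a line of the second kind for each equation.

For $q>3$, replace $\Omega$ by $\Omega\times\{0,1\}^{q-3}$, and flip the sign once for each new coordinate equal to $1$. The lines in the new directions are of the first kind, and the same argument applies. ∎

### C.2 From line sums to tables

Let $\Omega'\subseteq\Omega$. For a set $Y$ of columns, put $F(Y)=\{j:Y\not\subseteq Z_j\}$. In column $c$, label the cell $\omega$ by its coordinates in $F(\{c\})$. Two cells then have the same labels on $Y$ exactly when they agree on $F(Y)$.

These labels respect nested columns. If every table containing $c$ also contains $c'$, then the label in $c$ determines the label in $c'$.

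Give each table in $J$ the rows arising from $\Omega'$, and each other table the rows arising from $\Omega$. There are at most $k|\Omega|$ rows. For a row $r$ outside $J$, let $n_r\ge1$ be the number of cells from which it arises.

**Lemma C.2.** *Each table in $J$ has one row per cell of $\Omega'$. Extend vectors on $\Omega'$ by zero to $\Omega$.*

*(a) Suppose $\boldsymbol\xi\in\mathbb R^{\Omega'}$ and $\boldsymbol\xi-\mathbf 1$ has all line sums zero. Let $\mathbf y(\boldsymbol\xi)$ equal $\boldsymbol\xi$ on each table of $J$ and $n_r$ on each outside row. Then $\mathbf y(\boldsymbol\xi)$ is coherent.*

*(b) If $\mathbf y$ is coherent, all tables of $J$ carry the same vector $\boldsymbol\xi$. Every line sum of $\boldsymbol\xi-\mathbf 1$ has magnitude at most $\sum_{r\text{ outside }J}|y_r-n_r|$.*

*Proof.* A key that joins two tables of the cluster $J$ lies in no $Z_j$, so its labels determine the cell. If $J$ is a single table, that table contains all the $Z_j$ and so lies in none of them. This proves the claim about rows and the first sentence of (b).

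For (a), two tables inside $J$ clearly agree. Two tables outside $J$ agree because both count the cells of $\Omega$. A boundary key lies in some $Z_j$, so each of its groups is a union of lines in direction $j$. On such a group, $\boldsymbol\xi$ and $\mathbf 1$ have equal sums.

For (b), the $Z_j$ are incomparable, so $F(Z_j)=\{1,\dots,q\}\setminus\{j\}$. The groups of the key $Z_j$ are therefore exactly the lines in direction $j$. By coherence on this key, the sum of $\boldsymbol\xi-\mathbf 1$ over a line equals the sum of $y_r-n_r$ over a group of outside rows. ∎

### C.3 Proof of Theorem 4.1

**The equations.** Discard zero rows and columns, and let $L=\lceil\log_2\Gamma\rceil$. For $0\le j\le n$ and $0\le h\le L$, introduce a variable $u_{j,h}$. It stands for $2^{-h}x_j$, where $x_0=1$. For $h<L$, impose

$$
u_{j,h}-u_{j,h+1}-u_{j,h+1}=0. \tag{3}
$$

By binary expansion, each row of $2^{-L}(\mathbf{Bx}-\mathbf bx_0)=\mathbf 0$ is a signed sum of these variables. Impose those equations too. There are $\sigma=O(s\log\Gamma)$ terms.

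**The instance.** Build $\Omega$ by Lemma C.1. Choose a negative cell $\omega_0$ of $u_{0,0}$, and build the tables with $\Omega'=\Omega\setminus\{\omega_0\}$. Set $\hat y_r=n_r$ outside $J$ and $\hat y_r=K$ inside $J$, for a large integer $K\ge2$.

A solution of (LP) with zero residual gives, by Lemma C.1(a), a vector $\boldsymbol\xi^\circ=\mathbf 1+\mathbf d\in[0,2]^\Omega$ that vanishes at $\omega_0$. So $\mathbf y(\boldsymbol\xi^\circ)$ is feasible for Eq. (1).

**The case $p=2$.** The objective is

$$
\sum_{r\text{ outside }J}(y_r/n_r-1)^2+\sum_{r\text{ in }J}(y_r/K-1)^2 .
$$

At $\mathbf y(\boldsymbol\xi^\circ)$ it is at most the number $N_J$ of rows in $J$. Let $E$ be the first sum at $\mathbf y^*$. Then $E\le N$, so the common total $T$ of the tables of $\mathbf y^*$ is at most $|\Omega|(1+\sqrt N)$. The second sum is at least $N_J-2|J|T/K$. Hence

$$
E\le 2k|\Omega|(1+\sqrt N)/K .
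$$

In this case put $\theta=1$.

**The case $p=1$.** Put $\theta=k/(k-|J|)$. All tables of a coherent vector have the same total, so $\sum_ry_r=\theta\sum_{r\text{ outside }J}y_r$. On coherent vectors the objective therefore equals, up to a constant,

$$
\sum_{r\text{ outside }J}\frac{(y_r-\theta n_r)^2}{n_r}+\sum_{r\text{ in }J}\frac{y_r^2}{K}.
$$

Comparing with $\theta\,\mathbf y(\boldsymbol\xi^\circ)$ shows that the first sum at $\mathbf y^*$ is at most $4\theta^2N/K$.

**Reading off the solution.** In both cases,

$$
\eta:=\sum_{r\text{ outside }J}|y_r^*/\theta-n_r|\le\mathrm{poly}(\sigma)/\sqrt K .
$$

Apply Lemma C.2(b) to $\mathbf y^*/\theta$, and then Lemma C.1(b) to $\mathbf d=\boldsymbol\xi-\mathbf 1$. Read $u_{0,0}$ from the cell $\omega_0$, which gives $u_{0,0}=1$. Set $x_j=u_{j,0}$.

Eq. (3) gives $|u_{j,h}-2^{-h}x_j|=O(\sigma^2\eta)$. The remaining equations then give

$$
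\|\mathbf{Bx}-\mathbf b\|_\infty=O(\Gamma\sigma^3\eta).
$$

Since $\boldsymbol\xi\ge\mathbf 0$ and each variable has cells of both signs, $|x_j|\le1+|\Omega|\eta$.

Now read $\mathbf x$ from a vector within $\epsilon$ of $\mathbf y^*$, and clip it to $[-1,1]^n$. This adds at most $s\Gamma(\epsilon+|\Omega|\eta)$ to the residual. Choosing $K$ and $1/\epsilon$ as large enough polynomials in $s\Gamma/\delta$ makes the residual at most $\delta$. ∎

## D Amplification of revisions

A non-zero coherent vector, with entries of any sign, is *elementary* if its support is minimal. Equivalently, every coherent vector supported inside its support is a multiple of it.

**Lemma D.1.** *For a ring-reducible schema, any two non-zero entries of an elementary vector $\mathbf g$ have ratio at most $2N^{k-1}$ in magnitude.*

*Proof.* We use induction on $k$, the case $k=1$ being trivial. Consider the first contraction, and keep a row for every block. Recall that the circulations supported on a set of arcs have a basis of signed cycles. Each such cycle $C$ has entries in $\{0,\pm1\}$ and an integer total with $|T(C)|\le N$.

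*Case 1: some block has a non-zero circulation of total zero supported inside the support of $\mathbf g$.* Every such circulation, extended by zero, is coherent, and so is a multiple of $\mathbf g$. Thus $\mathbf g$ lies in this block, and the circulations on its support form a space of dimension at most two. So $\mathbf g$ is a multiple of a signed cycle, or of $T(C_2)C_1-T(C_1)C_2$ for two signed cycles. These are integer vectors with entries at most $2N$ in magnitude.

*Case 2: there is no such circulation.* Then each non-zero $\mathbf g^z$ is a multiple of one signed cycle with non-zero total. Its non-zero entries have magnitude between $|T(\mathbf g^z)|/N$ and $|T(\mathbf g^z)|$.

The contracted vector $\bar{\mathbf g}$ is elementary. Indeed, a coherent vector supported inside its support lifts, by rescaling each $\mathbf g^z$, to one supported inside the support of $\mathbf g$. The bound for $\bar{\mathbf g}$, multiplied by $N$, gives the claim. ∎

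**Proposition D.2.** *For a ring-reducible schema, the amplification is at most $2N^{k-1}$.*

*Proof.* Let row $a$ be revised. Every vector of a subspace is a sum of elementary vectors whose non-zero entries agree with it in sign [18]. Decompose $\mathbf y'-\mathbf y^*$ in this way, and let $\mathbf g$ be a summand.

Both $\mathbf y^*+\mathbf g$ and $\mathbf y'-\mathbf g$ are feasible. Combining the two first-order optimality conditions gives

$$
0<\sum_rw_r(y'_r-y_r^*)g_r\le w_a\Delta\,g_a .
$$

So every summand has $g_a\ne0$. Adding these inequalities over the summands gives $|y'_a-y_a^*|\le|\Delta|$. By Lemma D.1,

$$
|y_r'-y_r^*|=\sum_{\mathbf g}|g_r|\le2N^{k-1}\sum_{\mathbf g}|g_a|\le2N^{k-1}|\Delta|. \qquad∎
$$

**Proposition D.3.** *For a schema with a junction and any $L\ge1$, some instance with $\Theta(L)$ rows has amplification at least $2^{L-1}$.*

*Proof.* Apply Lemmas C.1 and C.2, with $\Omega'=\Omega$, to the equations $u_h-u_{h+1}-u_{h+1}=0$ for $0\le h<L$. The forecast $\hat{\mathbf y}=\mathbf y(\mathbf 1)$ is positive and coherent, so it is its own reconciliation.

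Choose a row $a$ in $J$ that belongs to a positive cell of $u_L$, and raise its forecast by $2^{-L}$. Give weight $1$ to $a$ and to the outside rows, and weight $\tau$ to the other rows.

The solution $u_h=2^{-h}$ yields a feasible vector with loss at most $\tau N$. So as $\tau\to0$, the outside rows of $\mathbf y'$ tend to $n_r$, and $y'_a$ tends to $1+2^{-L}$. By Lemmas C.2(b) and C.1(b), the value of a positive cell of $u_0$ tends to $2$. Its value before the revision was $1$. For small $\tau$ the amplification is therefore at least $2^{L-1}$. ∎

**Proof of Theorems 2.1 and 4.2.** A schema without a junction is ring-reducible by Corollary A.3. A schema with a junction is not, since Propositions D.2 and D.3 would contradict each other for large $L$. This proves Theorem 2.1, and the two propositions then give Theorem 4.2. ∎
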